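# Group-Specific Insurance Models with Privatized Sensitive Attributes: A Cube-Root Law for Two Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrimination-free premiums are assembled from one claim model per protected group. Zhang, Liu and Shi showed that these models can be trained when the group is seen only through randomized response, with excess risk of order $n^{-1/2}$. With the true attribute, that rate improves to about $1/n$ when the best model is accurate. We determine how much of this improvement survives privatization.

We consider binary outcomes, a class of VC dimension $d\ge1$, a known privacy level $\epsilon\le1$, and a known bound $\ell$ on the best risk in the class. We do not assume overlap between groups. With three or more groups, the rate is $n^{-1/2}$ for every such class, even when $\ell=0$. With two groups, fixed $\epsilon$ and $n\ge d\ge5$, the minimax excess risk of the worst class is, up to logarithms,
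$$\min\{\sqrt{d/n},\ (\ell d/n)^{1/3}+(d/n)^{2/3}\}.$$
Our full bounds match up to absolute constants, including the logarithms and the dependence on $\epsilon$. With two groups and $\ell=0$, each fixed class has rate either $1/n$ or $n^{-2/3}$, up to logarithms. The worst-case law for two groups extends to bounded claims under squared or absolute error.

*Keywords: Insurance pricing; Local differential privacy; Minimax lower bounds; Fast rates; Improper learning*

## 1 Introduction

Many insurers may not price on attributes such as sex or race. Dropping the attribute is not enough, because other rating factors can stand in for it. The discrimination-free price of Lindholm et al. (2022) therefore fits a separate model for each group and averages these models with fixed weights. Training them requires the very information that privacy rules restrict.

Zhang, Liu and Shi (2025), henceforth ZLS, address this difficulty with a trusted third party (TTP) that holds a randomized version of the attribute. The TTP minimizes a reweighted loss that is unbiased for the true risk. For known noise, their Theorem 4.3 bounds the excess risk by a Rademacher complexity plus a deviation term. For a class of VC dimension $d$, the bound has order $\sqrt{d/n}$.

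That guarantee does not improve when the best model is accurate, and there are reasons to expect that it should. If the attribute is observed and the best risk is at most $\ell$, classical theory gives $\sqrt{\ell d/n}+d/n$ up to logarithms. At $\ell=0$, the rate $d/n$ even survives randomized response applied to the outcome.

We show that randomizing the group has a different effect. The table gives the minimax excess risk for the worst class of dimension $d\ge5$. The privacy level $\epsilon\le1$ and the number of groups are fixed, and logarithms are omitted.

| Sensitive attribute | $\ell=0$ | General $\ell$ |
|---|---|---|
| Observed (classical) | $d/n$ | $\sqrt{\ell d/n}+d/n$ |
| Privatized, two groups | $(d/n)^{2/3}$ | $\min\{\sqrt{d/n},\,(\ell d/n)^{1/3}+(d/n)^{2/3}\}$ |
| Privatized, three or more groups | $\sqrt{d/n}$ | $\sqrt{d/n}$ |

We make three contributions. First, we show that the ZLS rate is optimal for three or more groups. For two groups, it is optimal among learners that fit linear classifiers and must return linear classifiers. Second, we give a two-group learner that beats this rate by a polynomial factor when $\ell$ is small, together with a lower bound that matches up to an absolute constant. Third, for two groups and $\ell=0$, we identify which classes have rate $1/n$ and which have rate $n^{-2/3}$, up to logarithms.

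Like the theorems of ZLS, our results concern the risk of the group-specific models and assume no overlap. They are statistical results, and we make no claim about computation.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the main results, Section 5 applies them to linear classifiers, and Section 6 concludes. Proofs are in the Appendix.

## 2 Relation to Existing Literature

### 2.1 Fair Learning with Noisy Attributes

Lamy et al. (2019) and Mozannar et al. (2020) enforce group fairness constraints using noisy or privatized attributes. The closest work is ZLS, whose model and criterion we adopt. Their reweighting is an analogue of the unbiased loss of Natarajan et al. (2013). They give upper bounds and do not study optimality.

### 2.2 Lower Bounds under Local Privacy

Duchi and Ruan (2018) show that instances that are easy without privacy need not remain easy under local privacy. Our root-$n$ lower bounds apply this phenomenon through Assouad's method. Ma et al. (2025) obtain minimax rates for smooth regression when some features are public and the outcome is private. Kormos and van der Vaart (2026) study inference on functionals when part of each record is privatized. In our setting the outcome is public, and this is what permits the improvement for two groups.

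### 2.3 Fast Rates and Selective Prediction

Boucheron et al. (2005) survey bounds that improve with the best risk. Angluin and Laird (1988) and Massart and Nédélec (2006) treat noisy outcomes. The term $v\log(e/v)$ in Theorem 4.3 below is of the type found in the latter paper.

We borrow three ideas from learning theory.

- Our greedy first stage adapts the Rejectron algorithm of Goldwasser et al. (2020), which trades an error $\eta$ against a rejection rate of about $d/(n\eta)$ under covariate shift.
- Our use of sets of logarithmic size with small intersections is inspired by the lower bound for unions of Eisenstat and Angluin (2007).
- Our combinatorial parameter is a variant of the star number of Hanneke and Yang (2015). Hanneke (2024) discusses the relation of star numbers to closures of set systems.

To our knowledge, the cube-root law for a privatized attribute and the resulting classification of rates are new.

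## 3 Pricing Framework and Problem Setup

### 3.1 Pricing Rules

A policyholder has rating factors $X\in\mathcal X$, a group $D\in[K]$ and an outcome $Y$. Any fixed transformation of the rating factors is absorbed into $X$. Except in Corollary 4.4, $Y\in\{0,1\}$ is a risk label and $\mathcal F$ is a class of binary functions on $\mathcal X$. We assume the usual measurability conditions.

**Definition 3.1 (Risk).** For group-specific scores $f=(f_1,\dots,f_K)$, let
$$\mathcal R(f)=P(f_D(X)\ne Y),\qquad \mathcal R^*=\inf_{f\in\mathcal F^K}\mathcal R(f).$$

The price built from these scores is $\sum_k p_k^*f_k(X)$, for reference weights $p_k^*$.

### 3.2 Data Setting with Privatized Attributes

The learner observes $n$ independent copies of $(X,S,Y)$. The report $S$ follows randomized response:
$$P(S=j\mid X,D,Y)=\bar\pi+\lambda\mathbf 1\{j=D\},\qquad 
\bar\pi=\frac1{K-1+e^\epsilon},\quad \pi=e^\epsilon\bar\pi,\quad \lambda=\pi-\bar\pi .$$
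Throughout, $\epsilon\in(0,1]$ is known.

The weight $W_k=(\mathbf 1\{S=k\}-\bar\pi)/\lambda$ has conditional mean $\mathbf 1\{D=k\}$ given $(X,D,Y)$. The *ZLS estimator* minimizes the sample mean of $\sum_kW_k\mathbf 1\{f_k(X)\ne Y\}$ over $\mathcal F^K$.

### 3.3 Inference Problem

**Definition 3.2 (Minimax excess risk).** For $\ell\in[0,1]$, let $\mathcal P(\ell)$ contain all laws of $(X,D,Y)$ under which some $f\in\mathcal F^K$ has $\mathcal R(f)\le\ell$. Define
$$\mathcal E_n(\mathcal F,\ell)=\inf_{\hat f}\ \sup_{P\in\mathcal P(\ell)}\big\{\mathbb E\,\mathcal R(\hat f)-\mathcal R^*\big\}.$$

The learner may be randomized, may use $\ell$, and may return any binary scores. It is *proper* if its output always lies in $\mathcal F^K$, as that of the ZLS estimator does. For a dimension $d\ge1$, write
$$v=\frac{d}{n\lambda^2},\qquad u=\frac dn\log\frac{en}{d}.$$
Unless stated otherwise, $c$, $C$ and the constants in $\gtrsim$ and $\asymp$ are positive and absolute.

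## 4 Minimax Rates for Group-Specific Models

### 4.1 Where the Root-$n$ Rate Is Optimal

**Theorem 4.1.** *Let $\mathcal F$ have VC dimension $d$, with $1\le d<\infty$.*

*(a) For every $K\ge2$, the ZLS estimator has expected excess risk at most $C\sqrt{Kv}$.*

*(b) If $K\ge3$, then $\mathcal E_n(\mathcal F,\ell)\asymp\min\{1,\sqrt{Kv}\}$ for every $\ell\in[0,1]$.*

*(c) Let $K=2$, and let $\mathcal F$ be the linear classifiers with intercept on $\mathbb R^{d-1}$, where $d\ge2$. Every proper learner has expected risk at least $c\min\{1,\sqrt v\}$ under some $P\in\mathcal P(0)$.*

**Remark.** Part (a) is the ZLS guarantee in expectation, with the complexity term evaluated. At fixed $\epsilon$ we have $\lambda$ of order $1/K$. Hence the minimax risk in (b) grows like $K^{3/2}$ until it saturates.

### 4.2 Learning with Two Groups

With two groups, a pair of scores does one of two things at a point $x$. If the scores agree, their error can be measured without the attribute. If they differ, the outcome determines which group the pair predicts correctly, and this can be checked against $S$ as in learning with label noise.

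The costly comparison is between a pair that agrees at $x$ and a pair that does not. Our algorithm first makes such points rare. It assigns a common prediction wherever some plausible pair agrees on a large set.

Write $\mathrm{Ag}(f)=\{x:f_1(x)=f_2(x)\}$. Let $P_m$ and $P_m'$ be the empirical laws of two disjoint subsamples of size $m=\lfloor n/2\rfloor$.

**Algorithm 1 (Pool, then correct).** The inputs are $\ell$ and $\eta\in(0,1]$. Let $C_\star$ be a sufficiently large absolute constant.

*Insurer, using only $(X,Y)$:*

1. Set $\mathcal V=\{f\in\mathcal F^2:P_m(f_1(X)=f_2(X)\ne Y)\le C_\star(\ell+u)\}$. If $\mathcal V$ is empty, return any pair.
2. Start with $B=\mathcal X$. While some $f\in\mathcal V$ has $P_m(X\in B\cap\mathrm{Ag}(f))>\eta$, define $g_0=f_1$ on $B\cap\mathrm{Ag}(f)$ and remove that set from $B$.

*TTP:*

3. Choose $\tilde f\in\mathcal V$ minimizing
$$\hat{\mathcal R}_B(f)=P_m'\Big[\mathbf 1\{X\in B\}\sum_{k=1}^2W_k\mathbf 1\{f_k(X)\ne Y\}\Big].$$
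4. Return $\hat f_k=\tilde f_k$ on $B$, and $\hat f_1=\hat f_2=g_0$ outside $B$.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $K=2$, let $\mathcal F$ have VC dimension at most $d$, and suppose that $v\le1$ and $C_0v\log(e/v)\le\eta\le1$. For every $P\in\mathcal P(\ell)$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(\hat f)\le C\left\{\frac{\ell+u}{\eta}+\sqrt{v\eta\log(e/\eta)}\right\}.$$

The first term pays for at most $1/\eta$ pooling steps. The second is the privacy noise on the costly set that remains. Balancing them gives a cube root, and the next theorem shows that both costs are necessary.

**Theorem 4.3.** *Let $K=2$, $v\le1$ and $\ell\in[0,1]$. Put*
$$\rho=\min\{\ell+u,\sqrt v\},\qquad 
\Phi=\Big(\rho\,v\log\frac{ev}{\rho^2}\Big)^{1/3}+v\log\frac ev .$$

*(a) Every class of VC dimension at most $d$ satisfies $\mathcal E_n(\mathcal F,\ell)\le C\Phi$.*

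*(b) For each $d\ge5$ there is a class $\mathcal F_d$ of VC dimension at most $d$, not depending on $n$, $\epsilon$ or $\ell$, such that $\mathcal E_n(\mathcal F_d,\ell)\ge c\Phi$.*

*In particular, for $d\ge5$ the worst-case rate at $\ell=0$ is*
$$\Phi\asymp\Big(\frac{d\log(en/d)}{n\lambda}\Big)^{2/3}+v\log\frac ev .$$

**Remark 1.** Fix $d$ and $\epsilon$. The rate $\Phi$ is $o(n^{-1/2})$ exactly when $\ell=o(n^{-1/2})$. With the true attribute, any $\ell\to0$ gives an improvement over $n^{-1/2}$.

**Remark 2.** A different local mechanism cannot evade the two-group lower bounds. Suppose each policyholder answers once through an $\epsilon$-locally private channel $(Q_1,Q_2)$, chosen using all the $(X,Y)$ data and all earlier answers. Then
$$M_1=(\pi Q_1-\bar\pi Q_2)/\lambda,\qquad M_2=(\pi Q_2-\bar\pi Q_1)/\lambda$$
are probability measures, and a draw from $M_S$ has law $Q_D$. Our learner can therefore simulate the protocol. This reduction is due to Kairouz et al. (2015).

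The same law governs claim amounts.

**Corollary 4.4.** *Let $Y\in[0,1]$, let the scores take values in $[0,1]$, and set $\mathcal R(f)=\mathbb E L(f_D(X),Y)$. Suppose that $L\ge0$ is convex and 1-Lipschitz in its first argument, with $L(y,y)=0$. Then Theorem 4.3(a) holds with pseudo-dimension in place of VC dimension. If $c_L=\min\{L(\frac12,0),L(\frac12,1)\}>0$, Theorem 4.3(b) also holds, with $c$ depending on $c_L$.*

This covers the absolute error and half the squared error.

### 4.3 Rates for a Fixed Class

Some classes are easier than the worst case. When $\ell=0$, one parameter determines which.

**Definition 4.5 (Agreement star number).** Let $\mathfrak s(\mathcal F)$ be the supremum of all $N$ for which there are points $x_1,\dots,x_N$ and functions $g,g_1,\dots,g_N\in\mathcal F$ with
$$g_i(x_j)=g(x_j)\iff i=j .$$

The usual star number has disagreement in place of agreement. A shattered set gives such a configuration, so $\mathfrak s(\mathcal F)$ is at least the VC dimension.

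**Theorem 4.6.** *Let $K=2$, $|\mathcal F|\ge2$ and $n\ge2$. With constants depending on $\mathcal F$ and $\epsilon$:*

*(a) If $\mathfrak s(\mathcal F)<\infty$, then $c/n\le\mathcal E_n(\mathcal F,0)\le C(\log n)/n$.*

*(b) If $\mathfrak s(\mathcal F)=\infty$ and the VC dimension is finite, then $cn^{-2/3}\le\mathcal E_n(\mathcal F,0)\le C\{(\log n)/n\}^{2/3}$.*

*(c) If the VC dimension is infinite, then $\mathcal E_n(\mathcal F,0)\ge c$.*

## 5 Application to Linear Classifiers

The data analyses of ZLS use a binary attribute and linear scores. Let $\mathcal H_p$ be the class of functions $\mathbf 1\{\langle w,x\rangle+w_0\ge0\}$ on $\mathbb R^p$. Its VC dimension is $d=p+1$.

**Corollary 5.1.** *Let $K=2$ and $n\ge d$. With constants depending only on $\epsilon$, we have $c/n\le\mathcal E_n(\mathcal H_1,0)\le C(\log n)/n$. For $p\ge2$,*
$$c\Big(\frac dn\Big)^{2/3}\le\mathcal E_n(\mathcal H_p,0)\le C\Big(\frac{d\log(en/d)}n\Big)^{2/3}.$$

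Consider linearly separable groups with at least two rating factors, and a small target error $\delta$. Ignoring logarithms, the worst-case number of records needed is:

- $d/\delta$ with the true attribute;
- $d/\delta^{3/2}$ with the privatized attribute and an optimal learner;
- $d/\delta^2$ with the privatized attribute and the best proper learner, by Theorem 4.1.

## 6 Conclusion

In the distribution-free setting studied here, the ZLS estimator is rate-optimal for three or more groups. For two groups it can be improved when the best risk is small, and Theorem 4.3 gives the worst-case limit of that improvement. The gain comes from a pooling step that the insurer can perform without sensitive data.

Our learner uses the noise rate and the bound $\ell$. Adapting to an unknown $\ell$ and finding efficient implementations remain open.

## Appendix: Proofs

### A.1 Standard Tools

Here $P_m$ is the empirical law of $m$ independent draws from $P$, and $\mathcal A$ is a class of events.

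**Fact 1** (Boucheron et al., 2005, Theorem 5.1). Suppose $\mathcal A$ has at most $N$ traces on any $2m$ points, and put $\xi=\log(8N/\delta)/m$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $|P_mA-PA|\le2\sqrt{\xi\max(P_mA,PA)}$. Consequently,
$$|P_mA-PA|\le\kappa PA+4\xi/\kappa\qquad(0<\kappa\le1).$$

**Fact 2** (Li et al., 2001). Suppose $\mathcal A$ has VC dimension at most $d$. For $\eta\in(0,1]$, put
$$\alpha=\sup_{A\in\mathcal A}\frac{|P_mA-PA|}{P_mA+PA+\eta}.$$
For each $t>0$, we have $\alpha^2\le C\{d\log(e/\eta)+t\}/(m\eta)$ with probability at least $1-e^{-t}$.

**Fact 3** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If $\mathcal A$ has VC dimension at most $d$ and $W$ is a fixed square-integrable function, then
$$\mathbb E\sup_{A\in\mathcal A}|(P_m-P)(W\mathbf 1_A)|\le C\sqrt{d\,PW^2/m}.$$

**Fact 4** (Tsybakov, 2009, Section 2.4). The two error probabilities of any test between $P$ and $Q$ sum to at least $1/\{2(1+\chi^2(Q\|P))\}$. In particular, if $n\chi^2(Q\|P)\le1$, then the average error of a test based on $n$ draws is at least $1/(4e)$.

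Since $\epsilon\le1$, we have $\bar\pi\ge1/(2K)$. When $K=2$, we also have $\lambda\le1/2$ and $\pi\bar\pi\ge1/6$. In that case $v\ge4d/n$.

### A.2 Theorem 4.1

**Step 1: Part (a).** Since $K\bar\pi\le1$,
$$\sum_kW_k^2=(1-2\bar\pi+K\bar\pi^2)/\lambda^2\le\lambda^{-2}.$$
The excess risk is at most twice the uniform deviation of the corrected empirical risk. By Fact 3 and the Cauchy–Schwarz inequality, its expectation is at most
$$C\sqrt{d/n}\,\sum_k(\mathbb EW_k^2)^{1/2}\le C\sqrt{Kv}.$$

**Step 2: Part (b).** The upper bound follows from (a). For the lower bound, let $X$ be uniform on a shattered set $\{x_1,\dots,x_d\}$, and put $\tau=\min\{1,\sqrt{Kv}\}/(4K)$.

Given $X=x_j$, each group $k\ge3$ has probability $\tau$ and outcome $\omega_{jk}\in\{0,1\}$. Group 1 has outcome 0 and group 2 has outcome 1. Their probabilities are chosen so that each outcome has conditional probability $1/2$. All these laws lie in $\mathcal P(0)$.

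Changing $\omega_{jk}$ from 0 to 1 moves mass $\tau/d$ at $x_j$ from $(D,Y)=(k,0)$ to $(1,0)$, and the same mass from $(2,1)$ to $(k,1)$. Thus four atoms of the law of $(X,S,Y)$ change by $\lambda\tau/d$. Every atom has mass at least $\bar\pi/(2d)$, so
$$n\chi^2\le\frac{8n\lambda^2\tau^2}{d\bar\pi}\le\frac{16K\tau^2}{v}\le1 .$$
Under a uniform prior on $\omega$, Fact 4 shows that $\hat f_k(x_j)\ne\omega_{jk}$ with probability at least $1/(4e)$. Each such mistake adds $\tau/d$ to the risk. The average risk is therefore at least $(K-2)\tau/(4e)\gtrsim\min\{1,\sqrt{Kv}\}$.

**Step 3: Part (c).** Put $p=d-1$ and $\tau=\min\{1,\sqrt{v/6}\}$. For $\omega\in\{\pm1\}^p$, place mass $1/2$ at $(X,D,Y)=(0,2,1)$. Give each point $\pm e_j$ mass $1/(4p)$ and outcome 0. The conditional probability of group 2 is $\tau$ at $-\omega_je_j$ and zero at $\omega_je_j$. The pair $f_1=0$, $f_2=\mathbf 1\{\langle\omega,x\rangle\ge-1/2\}$ has zero risk.

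Changing one sign alters the law of $S$ at two points, so
$$n\chi^2\le\frac{2n}{4p}\cdot\frac{\lambda^2\tau^2}{\pi\bar\pi}\le\frac{6\tau^2}v\le1 .$$
If $\hat f_2(0)=0$, the risk is at least $1/2$, and we define $\hat\omega$ arbitrarily. Otherwise the halfspace $\{\hat f_2=1\}$ contains one of $\pm e_j$ for each $j$, and we choose $\hat\omega_j$ with $\hat f_2(\hat\omega_je_j)=1$. In both cases,
$$\mathcal R(\hat f)\ge\frac{\tau}{4p}\,\#\{j:\hat\omega_j\ne\omega_j\}.$$
By Fact 4, the average risk is at least $\tau/(16e)$. ∎

### A.3 Lemma 4.2

Put $r=\ell+u$, and fix $f^*\in\mathcal F^2$ with $\mathcal R(f^*)\le\ell$.

**Step 1: The insurer's stage.** Each pooling step removes empirical mass greater than $\eta$. Hence there are at most $T=\lfloor1/\eta\rfloor$ steps.

We apply Fact 1, with $\kappa=1/2$ and $\delta=d/n$, to two classes. The first consists of the events $\{f_1(X)=f_2(X)\ne Y\}$. By Sauer's lemma it has at most $(en/d)^{2d}$ traces, so its additive error is at most $Cu$. The second consists of the sets
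$$\mathrm{Ag}(f)\setminus\big(\mathrm{Ag}(f^{1})\cup\dots\cup\mathrm{Ag}(f^{t})\big),\qquad 0\le t\le T,\quad f,f^1,\dots,f^t\in\mathcal F^2.$$
It has at most $(T+1)(en/d)^{2d(T+1)}$ traces, so its additive error is at most $Cu/\eta$.

Work on the event where both bounds hold, which has probability at least $1-2d/n$. Since $P(f_1^*(X)=f_2^*(X)\ne Y)\le\ell$, we have $f^*\in\mathcal V$ when $C_\star$ is large enough. Every $f\in\mathcal V$ satisfies $P(f_1(X)=f_2(X)\ne Y)\le Cr$. Summing over the pooling steps gives
$$P(X\notin B,\ g_0(X)\ne Y)\le Cr/\eta. \tag{A.1}$$
The stopping rule and the bound for the second class give
$$P(X\in B\cap\mathrm{Ag}(f))\le2\eta+Cr/\eta\qquad\text{for all }f\in\mathcal V. \tag{A.2}$$
From now on we condition on such a first subsample, so that $B$ and $\mathcal V$ are fixed.

**Step 2: Disagreement is controlled by risk.** Define
$$\mathcal R_B(f)=P(X\in B,\ f_D(X)\ne Y),\qquad H=\{x\in B:\tilde f(x)\ne f^*(x)\}.$$
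At a point of $H$ outside $\mathrm{Ag}(\tilde f)\cup\mathrm{Ag}(f^*)$, one pair equals $(0,1)$ and the other equals $(1,0)$. Exactly one of them errs, whatever the values of $D$ and $Y$. By (A.2),
$$P(X\in H)\le\mathcal R_B(\tilde f)+\mathcal R_B(f^*)+4\eta+Cr/\eta. \tag{A.3}$$

**Step 3: The TTP's stage.** The difference $\hat{\mathcal R}_B(f)-\hat{\mathcal R}_B(f^*)$ has mean $\mathcal R_B(f)-\mathcal R_B(f^*)$. It is a linear combination of the empirical probabilities of the sixteen events
$$\{X\in B,\ f_k^*(X)=i,\ f_k(X)=1-i,\ Y=y,\ S=j\},\qquad k,j\in\{1,2\},\quad i,y\in\{0,1\}.$$
The coefficients have absolute value at most $1/\lambda$. As $f$ varies, each event ranges over a class of VC dimension at most $d$.

Let $\alpha$ be the largest of the sixteen corresponding quantities in Fact 2. If $\alpha\le1/2$, each of these events $A$ satisfies $|P_m'A-PA|\le2\alpha(2PA+\eta)$. For $f=\tilde f$, all of them lie in $\{X\in H\}$. Since $\hat{\mathcal R}_B(\tilde f)\le\hat{\mathcal R}_B(f^*)$,
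$$\mathcal R_B(\tilde f)\le\mathcal R_B(f^*)+\frac{64\alpha}{\lambda}\{P(X\in H)+\eta\}.$$
If $\alpha\le\lambda/128$, we may insert (A.3), rearrange, and use $\mathcal R_B(f^*)\le r$ to obtain
$$\mathcal R_B(\tilde f)\le Cr/\eta+C\alpha\eta/\lambda. \tag{A.4}$$

**Step 4: Expectations.** Integrating the tail in Fact 2 gives
$$\mathbb E\alpha\le C\lambda\sqrt{v\log(e/\eta)/\eta}.$$
Next take $t=\log(e/v)$ in Fact 2. Since $\eta\ge C_0v\log(e/v)\ge v$, we get $\alpha^2\le C\lambda^2/C_0$ except with probability at most $16v$. For large $C_0$, this implies $\alpha\le\lambda/128$.

The exceptional events contribute at most $2d/n+16v\le C\sqrt{v\eta}$ to the expected risk. Adding (A.1) and the expectation of (A.4) proves the lemma. ∎

### A.4 Theorem 4.3

Write
$$\Lambda=\log\frac{ev}{\rho^2}\ge1,\qquad \eta_0=\Big(\frac{\rho^2}{v\Lambda}\Big)^{1/3}\le1,\qquad \Phi_1=(\rho v\Lambda)^{1/3},\qquad\Phi_2=v\log\frac ev\le1 .$$
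Since $\log(e/\eta_0)=1+(\Lambda-1+\log\Lambda)/3$, we have
$$\Phi_1=\rho/\eta_0=\sqrt{v\eta_0\Lambda},\qquad \Lambda/3\le\log(e/\eta_0)\le\Lambda. \tag{A.5}$$
Put $z=\log(en/d)$. If $\ell\le u$, then $\rho\le2u$. Together with $v\ge4d/n$, this gives
$$\Lambda\ge z-2\log z\ge z/4\qquad(\ell\le u). \tag{A.6}$$
At $\ell=0$ we have $\rho=u$, because $u\le2\sqrt{d/n}\le\sqrt v$. Then $v\le1$ also gives $\Lambda\le2z$. This proves the displayed form of $\Phi$ at $\ell=0$.

**Step 1: The upper bound.** If $\ell+u\ge\sqrt v$, then $\Phi\ge\sqrt v$ and Theorem 4.1(a) applies. If $C_0\Phi_2>1$, the bound is trivial. Otherwise apply Lemma 4.2 with $\eta=\max\{\eta_0,C_0\Phi_2\}$. By (A.5), its first term is at most $\Phi_1$ and its second is at most $\max\{\Phi_1,\sqrt{C_0}\,\Phi_2\}$.

**Step 2: Hiding a line.** Let $q\ge3$ be prime, and let $b\ge1$ and $1\le s\le\log q$ be integers. A *line* in the grid $[s]\times\mathbb Z_q$ is a set $\{(i,\beta_0+\beta_1i):i\in[s]\}$, with $\beta_0,\beta_1\in\mathbb Z_q$. Lines with different parameters share at most one point.

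Let $X$ be uniform on $b$ disjoint copies of this grid, called blocks. Call a set $A$ *admissible* if it is a union of at most one line from each block.

Fix two laws $Q_0,Q_1$ for $(D,Y)$. Let $\chi$ be the chi-squared divergence of the law of $(S,Y)$ induced by $Q_1$ from that induced by $Q_0$. Under $P_A$, the conditional law of $(D,Y)$ is $Q_1$ on $A$ and $Q_0$ elsewhere.

**Lemma A.1.** *If $n\chi\le bsq$, then for every set estimator $\hat A$ there is an admissible $A$ such that*
$$\mathbb E_A\big[\,|\hat A\setminus A|/q+|A\setminus\hat A|\,\big]\ge bs/16 .$$

*Proof.* Choose the blocks independently. Each is empty with probability $1/2$, and otherwise contains a line with uniform parameters. Fix a point $x$ and condition on the choices in the other blocks.

Let $\mathsf P_0$ be the law of the sample when the block of $x$ is empty. Let $\mathsf P_1$ be its law given $x\in A$, which is a uniform mixture over the $q$ slopes of lines through $x$.

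For a line $l$, the one-record likelihood ratio is $1+\mathbf 1\{X\in l\}\zeta(S,Y)$, where $\zeta$ has mean zero and second moment $\chi$ under $Q_0$. The sample likelihood ratios of two lines $l,l'$ therefore have inner product
$$\Big(1+\frac{|l\cap l'|\,\chi}{bsq}\Big)^n\le e^{|l\cap l'|}.$$
Two independent lines through $x$ have the same slope with probability $1/q$. Otherwise they meet only at $x$. Thus
$$1+\chi^2(\mathsf P_1\|\mathsf P_0)\le e+e^s/q\le e+1 .$$
By Fact 4, $\mathsf P_0(x\in\hat A)+\mathsf P_1(x\notin\hat A)\ge1/8$.

The block is empty with probability $1/2$, and $x\in A$ with probability $1/(2q)$. So $x$ contributes at least $1/(16q)$ to the average loss. Summing over the $bsq$ points proves the claim. ∎

**Step 3: A rare second group.** Let $q\ge32$, and set
$$a=\min\Big\{q\Big(\ell+\frac{bs}{4n}\Big),\ \sqrt{\frac{bs}{24n\lambda^2q}},\ \frac1{2q}\Big\},\qquad a'=\min\{a,q\ell\}. \tag{A.7}$$
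Use the following conditional laws.

| $(D,Y)$ | $(2,1)$ | $(2,0)$ | $(1,0)$ |
|---|---|---|---|
| $Q_0$ | $a$ | $0$ | $1-a$ |
| $Q_1$ | $a'$ | $qa$ | $1-a'-qa$ |

At $Y=1$, the masses of $S=1,2$ are $a(\bar\pi,\pi)$ under $Q_0$ and $a'(\bar\pi,\pi)$ under $Q_1$. At $Y=0$, they are $(1-a)(\pi,\bar\pi)$ and $(1-a')(\pi,\bar\pi)+qa\lambda(-1,1)$. Hence
$$\chi=\frac{(a-a')^2}{a(1-a)}+\frac{(qa\lambda)^2}{(1-a)\pi\bar\pi}\le2(a-q\ell)_++12(qa\lambda)^2\le\frac{bsq}{n}.$$

For any learner, put $\hat A=\{\hat f_2=0\}$. Counting only errors in group 2,
$$\mathcal R(\hat f)\ge\frac{a|\hat A\setminus A|+qa|A\setminus\hat A|}{bsq}.$$
By Lemma A.1, $\mathbb E\mathcal R(\hat f)\ge a/16$ for some admissible $A$. The pair $(0,1-\mathbf 1_A)$ has risk at most $a'/q=\min\{a/q,\ell\}$. Therefore
$$\mathcal E_n(\mathcal F,\ell)\ge a/16-a/q\ge a/32 \tag{A.8}$$
whenever the restrictions of $\mathcal F$ to the blocks include $0$ and every $1-\mathbf 1_A$ with $A$ admissible.

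**Step 4: Exchanging the groups.** Now let $Q_0$ be uniform on $\{(1,0),(2,1)\}$, and let $Q_1$ be uniform on $\{(1,1),(2,0)\}$. Then $\chi=\lambda^2/(\pi\bar\pi)\le6\lambda^2$, and the pair $(\mathbf 1_A,1-\mathbf 1_A)$ has zero risk.

With $\hat A=\{\hat f_1=1\}$, we have $\mathcal R(\hat f)\ge|\hat A\triangle A|/(2bsq)$. If $\mathcal F$ contains all these functions, Lemma A.1 gives
$$\mathcal E_n(\mathcal F,\ell)\ge\frac1{32q}\qquad\text{whenever }6n\lambda^2\le bsq. \tag{A.9}$$

**Step 5: The class $\mathcal F_d$.** Take $b=\lfloor d/5\rfloor\ge d/9$. Let each of the $b$ blocks now be the disjoint union, over primes $q\ge3$, of the grids with $s=\lfloor\log q\rfloor$. Let $\mathcal F_d$ consist of all $\mathbf 1_A$ and $1-\mathbf 1_A$, where $A$ is a union of at most one line from each block. Steps 3 and 4 apply by restricting $X$ to the grids for one prime.

Lines cannot shatter three points, since that would require two distinct lines through two common points. The functions $\mathbf 1_A$ therefore have VC dimension at most $2b$. On $4b+2$ points, $\mathcal F_d$ has at most
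$$2\sum_{i\le2b}\binom{4b+2}{i}<2^{4b+2}$$
traces. Its VC dimension is thus at most $4b+1\le d$.

**Step 6: Choosing the primes.** By Bertrand's postulate there is a prime $q\in[216/\Phi_2,432/\Phi_2]$. Since $\Phi_2\le2\sqrt v$, we have $q\ge\sqrt{e/v}$, and so $s\ge\frac12\log q\ge\frac14\log(e/v)$. Hence $bsq\ge6d/v=6n\lambda^2$, and (A.9) gives
$$\mathcal E_n(\mathcal F_d,\ell)\gtrsim\Phi_2 .$$

Next choose a prime $q\in[32/\eta_0,64/\eta_0]$. By (A.5), $s\ge\Lambda/6$. We also have $\ell+bs/(4n)\gtrsim\rho$. This is immediate when $\ell>u$, and follows from (A.6) otherwise. By (A.5), each of the first two entries in (A.7) is then at least $c\Phi_1$. So (A.8) gives
$$\mathcal E_n(\mathcal F_d,\ell)\gtrsim\min\{\Phi_1,\eta_0\}.$$

Finally, put $\bar\eta=\max\{\eta_0,\Phi_2\}\in[v,1]$. The function $x\log(e/x)$ increases on $(0,1]$, so (A.5) yields
$$\Phi_1^2\le3v\bar\eta\log(e/\bar\eta)\le3\bar\eta\,\Phi_2\le3\bar\eta^2 .$$
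It follows that
$$\max\big\{\Phi_2,\min\{\Phi_1,\eta_0\}\big\}=\min\big\{\max\{\Phi_1,\Phi_2\},\bar\eta\big\}\ge\frac{\max\{\Phi_1,\Phi_2\}}{\sqrt3}.$$
The two lower bounds together prove (b). ∎

### A.5 Corollary 4.4

**Step 1: The upper bound.** Put $w(t,y)=|\partial_tL(t,y)|\le1$, which exists for almost every $t$. Attach independent uniform variables $T,U$ on $[0,1]$ to each record. If $U\le w(T,Y)$, set $X'=(X,T)$ and $Y'=\mathbf 1\{Y>T\}$. Otherwise set $X'=\bot$ and $Y'=0$.

Associate with each $g\in\mathcal F$ the classifier $g'(x,t)=\mathbf 1\{g(x)>t\}$, with $g'(\bot)=0$. The VC dimension of these classifiers is at most the pseudo-dimension of $\mathcal F$. The integral of $w(\cdot,y)$ between $y$ and $a$ equals $L(a,y)$. Hence each pair in $\mathcal F^2$ has the same risk in the two problems.

Run the binary learner to obtain $\hat g$, and set $\hat f_k(x)=\int_0^1\hat g_k(x,t)\,dt$. Suppose that $a=\hat f_k(x)>y$. The set $\{t>y:\hat g_k(x,t)=1\}$ consists of misclassified thresholds and has length at least $a-y$. By convexity, $w(\cdot,y)$ is nondecreasing on $[y,1]$, so its integral over this set is at least $L(a,y)$. The case $a<y$ is symmetric.

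Thus the risk of $\hat f$ is at most the binary risk of $\hat g$, and Theorem 4.3(a) transfers.

**Step 2: The lower bound.** For binary outcomes, the $L$-risk of any score is at least $c_L$ times the classification risk of its rounding. For binary scores, the $L$-risk is at most the classification risk.

So (A.9) holds with an extra factor $c_L$, and (A.8) becomes $c_La/16-a/q$. Choose the second prime in Step 6 of Section A.4 from $[32/(c_L\eta_0),64/(c_L\eta_0)]$. The rest of that step changes only in its constants. ∎

### A.6 Theorem 4.6

**Step 1: Parts (b) and (c), and the lower bound in (a).** Part (c) is the classical lower bound for infinite VC dimension, applied with everyone in one group.

The upper bound in (b) follows from Theorem 4.3. For the lower bound, take a prime $q\in[32n^{1/3},64n^{1/3}]$ and an agreement star on $q+1$ points. Relabel the outcome at each point so that its center $g$ is zero. On the first $q$ points, $g_i=1-\mathbf 1_{\{x_i\}}$ for $i\le q$, and $g_{q+1}=1$. Now (A.8), with $b=s=1$ and $\ell=0$, gives $cn^{-2/3}$.

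For the lower bound in (a), concentrate $X$ at a point where two members of $\mathcal F$ differ. Give group 1 outcome 0. Give group 2 probability $1/(2n)$ and a fixed outcome chosen by a fair coin. With probability at least $1/2$, the sample contains nobody from group 2 and carries no information about the coin. The average risk is at least $1/(8n)$.

**Step 2: A preliminary pair.** It remains to prove the upper bound in (a). Let $\mathfrak s=\mathfrak s(\mathcal F)<\infty$, so that the VC dimension is finite. Fix $f^*\in\mathcal F^2$ with zero risk.

Consider all events determined by $(D,S,Y)$ and by the values at $X$ of at most $2\mathfrak s+4$ members of $\mathcal F$. They have polynomially many traces. Put $\kappa=\lambda/8$. By Fact 1, with probability at least $1-1/n$ they all satisfy
$$|P_nA-PA|\le\kappa PA+\gamma,\qquad \gamma=C(\log n)/n. \tag{A.10}$$
We work on this event.

For pairs $f,g$, let $\mathrm{Sw}(f,g)=\{f_1=g_2\ne f_2=g_1\}$ be the set on which they exchange the groups. Call $f\in\mathcal F^2$ *acceptable* if no record has $f_1(X)=f_2(X)\ne Y$ and, for all $g\in\mathcal F^2$,
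$$P_n\big(X\in\mathrm{Sw}(f,g),\ f_S(X)\ne Y\big)\le\tfrac12P_n\big(X\in\mathrm{Sw}(f,g)\big)+2\gamma. \tag{A.11}$$
This condition uses only observed data.

Write $w=P(X\in\mathrm{Sw}(f,g))$. For $f=f^*$, an error on this set occurs exactly when $S\ne D$. The event on the left of (A.11) then has probability $\bar\pi w=(\frac12-4\kappa)w$. By (A.10), $f^*$ is acceptable.

The learner selects any acceptable $f$. For $g=f^*$, an error on $\mathrm{Sw}(f,g)$ occurs exactly when $S=D$, so the same event has probability $(\frac12+4\kappa)w$. By (A.10) and (A.11),
$$(\tfrac12+3\kappa)w-\gamma\le\tfrac12(1+\kappa)w+\tfrac52\gamma .$$
Thus $w\le7\gamma/(5\kappa)$. Since $\kappa\le1/16$, another use of (A.10) gives
$$P_n\big(X\in\mathrm{Sw}(f,f^*)\big)\le\gamma':=2\gamma/\kappa. \tag{A.12}$$

**Step 3: A bounded number of pooling steps.** For $k=1,2$, define
$$\mathcal U_k=\big\{\{g=f_k\}:\ g\in\mathcal F,\ P_n(g(X)=f_k(X)\ne Y)\le\gamma'\big\}.$$
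Choose an inclusion-minimal finite subfamily covering the same sample points as $\mathcal U_k$, and call its union $U_k$. Each chosen set contains a sample point that lies in no other chosen set. These points form an agreement star with center $f_k$, so at most $\mathfrak s$ sets are chosen.

The learner predicts $f_1$ for both groups on $U_1$, and $f_2$ for both groups on $U_2\setminus U_1$. Elsewhere it uses the pair $f$. Call the result $\hat f$.

**Step 4: The risk.** Consider a record with $f_2^*(X)=f_1(X)\ne Y$. It has $f_1^*(X)=Y$ because $f^*$ has zero risk, and $f_2(X)=Y$ because $f$ is acceptable. It therefore lies in $\mathrm{Sw}(f,f^*)$. By (A.12), $\{f_2^*=f_1\}\in\mathcal U_1$. Symmetrically, $\{f_1^*=f_2\}\in\mathcal U_2$.

Now take a record outside $U_1\cup U_2$, say with $D=1$. Then $f_2(X)\ne f_1^*(X)=Y$, and acceptability forces $f_1(X)=Y$. The case $D=2$ is symmetric.

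Hence $\hat f$ makes no sample errors outside $U_1\cup U_2$, and $P_n(\hat f_D(X)\ne Y)\le2\mathfrak s\gamma'$. This error event is covered by (A.10), so $\mathcal R(\hat f)\le C(\log n)/n$. The exceptional event adds at most $1/n$ to the expectation. ∎

### A.7 Corollary 5.1

Every member of $\mathcal H_1$ is monotone. An agreement star therefore cannot contain three points at which its center takes the same value. So $\mathfrak s(\mathcal H_1)\le4$, and Theorem 4.6(a) applies.

For $p\ge2$, the upper bound follows from Theorem 4.3 when $v\le1$. When $v>1$ it is trivial, since $C$ may depend on $\epsilon$.

For the lower bound, put $b=\lfloor p/2\rfloor\ge d/4$ and choose a prime $q\in[32(n/d)^{1/3},64(n/d)^{1/3}]$. Place $q$ distinct unit vectors in each of $b$ mutually orthogonal planes. If $A$ contains at most one vector from each plane, then on these points
$$1-\mathbf 1_A(x)=\mathbf 1\Big\{\Big\langle\sum_{x'\in A}x',\,x\Big\rangle\le1-\tau\Big\}$$
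for sufficiently small $\tau>0$. The zero function also belongs to $\mathcal H_p$. Applying (A.8) with $s=1$ and $\ell=0$ gives $\mathcal E_n(\mathcal H_p,0)\ge c(d/n)^{2/3}$. ∎
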